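# Robust Explanations from $d^{2/3}$ Samples: The Power and Limits of Combining Perturbations with Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothGrad averages the gradients of a model over Gaussian perturbations of an input, while C-LIME regresses the model's values on those perturbations. Agarwal et al. (2021) showed that the two agree in the large sample limit, and that the Lipschitz constant of the limiting explanation does not depend on the dimension $d$. We determine how many samples are needed to retain this robustness, measured by the root mean square operator norm of the Jacobian of the computed explanation. A method that uses only values, or only gradients, needs $\Theta(d)$ samples. We construct a nonlinear combination of the two that needs only $\tilde O(d^{2/3})$ samples, and we prove that the exponent $2/3$ is optimal. More generally, the best robustness constant attainable from $n$ samples scales as $1+\sqrt d/n^{3/4}$, up to logarithmic factors. The lower bound allows any processing of the samples and any way of sharing them between inputs.

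## 1 Introduction

An explanation is hard to trust if a tiny change to the input can alter it substantially. Popular attribution methods have this weakness (Alvarez-Melis & Jaakkola, 2018; Ghorbani et al., 2019), and Gaussian smoothing is a standard remedy. Agarwal et al. (2021) justified the remedy for both gradient based and perturbation based methods. For a model with gradients bounded by $L$ and noise level $\sigma$, SmoothGrad and C-LIME have the same large sample limit, and this limit is $O(L/\sigma)$-Lipschitz. They also bounded the number of samples needed to approximate the limit at a given input. For SmoothGrad, that number is essentially independent of $d$.

These results suggest that a few gradients might suffice for a robust explanation. However, closeness to a Lipschitz function at each input says nothing about the derivative of the approximation. We ask how far the robustness guarantee extends to finite samples, when the estimator can be designed freely.

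At finite sample sizes, values and gradients turn out to be complementary. Our contributions are as follows.

- We construct an estimator of the common explanation that uses values in a few directions, selected by the sampled gradients, and gradients in all other directions. Its robustness constant is $\tilde O\big((L/\sigma)(1+\sqrt d/n^{3/4})\big)$ (Theorem 1).
- We prove a lower bound that matches this up to logarithmic factors, for every $n$ and $d$ (Theorem 2).
- We show that either kind of information alone is polynomially weaker (Theorem 3).

The resulting sample sizes for constant accuracy and robustness $O(L/\sigma)$ are:

| Information used | Necessary | Sufficient |
|---|---|---|
| Values | $\Omega(d)$ | $O(d)$ |
| Gradients | $\Omega(d)$ | $O(d)$ |
| Values and gradients | $\Omega(d^{2/3}/\ln d)$ | $O\big((d\ln d)^{2/3}\big)$ |

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n\ge2$.

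### 2.1 SmoothGrad and C-LIME

Let $\mathcal F_L$ be the class of $C^1$ functions $f:\mathbb R^d\to\mathbb R$ with $\|\nabla f\|\le L$ everywhere. For $\xi\sim\mathcal N(0,I)$, define

$$G_f(x)=\mathbb E\,\nabla f(x+\sigma\xi)=\sigma^{-1}\,\mathbb E[\xi f(x+\sigma\xi)].\tag{1}$$

The first expression is the limit of SmoothGrad (Smilkov et al., 2017). The second is the limit of C-LIME, the continuous variant of LIME (Ribeiro et al., 2016). Their equality, a consequence of Stein's lemma, is Theorem 1 of Agarwal et al. (2021). Their Theorem 2 shows that $G_f$ is $O(L/\sigma)$-Lipschitz.

### 2.2 Setting and Assumptions

We keep their Gaussian sampling assumption and leave the rest of the method unrestricted.

**Definition 1.** A *method with $n$ samples* draws a random seed $\omega$ once. For each input $x$, the seed determines points $z_1(x),\dots,z_n(x)$, measurably in $(\omega,x)$. For each fixed $x$, these points are independent draws from $\mathcal N(x,\sigma^2I)$. The explanation $\Phi(f,x)\in\mathbb R^d$ is a measurable function of $\omega$, $x$, the values $f(z_i(x))$ and the gradients $\nabla f(z_i(x))$.

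The method is *gradient based* if it ignores the values, and *perturbation based* if it ignores the gradients. It is *accurate* if $\mathbb E\|\Phi(f,x)-G_f(x)\|\le L/8$ for all $f\in\mathcal F_L$ and all $x$.

Samples for different inputs can be coupled in any way. For instance, they can move with $x$, or stay fixed and be reused at nearby inputs.

**Definition 2.** The *robustness constant* $\mathrm{Rob}(\Phi)$ is the least $K$ with the following property. For every $f\in\mathcal F_L$, the map $x\mapsto\Phi(f,x)$ is almost surely locally Lipschitz, and its Jacobian satisfies

$$\mathbb E\,\|D\Phi(f,x)\|^2\le K^2\quad\text{for almost every }x.$$

If there is no such $K$, then $\mathrm{Rob}(\Phi)=\infty$.

For a deterministic explanation such as $G_f$, this is the usual Lipschitz constant. Since the operator norm is inside the expectation, the direction of attack may be chosen after seeing the samples. The definition controls first order sensitivity at each input. It does not ask for a global Lipschitz bound for every seed.

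**Remark.** Ordinary SmoothGrad, with $z_i(x)=x+\sigma\xi_i$, has $\mathrm{Rob}=\infty$ for every $n$. On $f(z)=L\sin(\lambda z_1)/\lambda$, its mean square Jacobian grows like $\lambda^2L^2/(2n)$ as $\lambda\to\infty$.

## 3 Combination and Robustness

In Section 3.1 we give a robust estimator for each of the two expressions in (1). In Section 3.2 we combine them.

### 3.1 Two Estimators

**Values.** Draw independent $\xi_i,\xi_i'\sim\mathcal N(0,I)$ once, and estimate the second expression in (1) by

$$R(x)=\frac1{2n\sigma}\sum_{i=1}^n(\xi_i-\xi_i')\big(f(x+\sigma\xi_i)-f(x+\sigma\xi_i')\big).$$

**Gradients.** Gradients can vary arbitrarily fast, so we evaluate them at points that stay fixed as $x$ moves. The weight of a point falls to zero before the point is replaced.

Let $(y_j,t_j)_j$ be a unit rate Poisson process on $\mathbb R^d\times(0,\infty)$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and put $T_j(x)=t_j/\varphi(y_j-x)$. Write $T_{(1)}(x)\le T_{(2)}(x)$ for the two smallest of these numbers. Let $z(x)$ be the point $y_j$ attaining the smallest, and give it the weight

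$$w(x)=1-T_{(1)}(x)/T_{(2)}(x).$$

Take $n$ independent copies $(z_i,w_i)$, independent of the samples in $R$. With $g_i(x)=\nabla f(z_i(x))$, define

$$S(x)=\frac2n\sum_{i=1}^nw_i(x)g_i(x).$$

**Proposition 1.** *$S$ is a gradient based method with $n$ samples, and $R$ is a perturbation based method with $2n$ samples. Their root mean square errors are at most $2L/\sqrt n$ and $CL\sqrt{d/n}$, respectively. Both have robustness constant at most $C(L/\sigma)(1+\sqrt{d/n})$.*

### 3.2 The Combined Estimator

Define

$$M(x)=\frac2n\sum_{i=1}^nw_ig_ig_i^\top,\qquad \tau=\frac{L^2}{\sqrt n},\qquad P(x)=M(M+\tau I)^{-1},$$

and output

$$H(x)=P(x)R(x)+\big(I-P(x)\big)S(x).$$

Thus $H$ relies on values in the directions where the sampled gradients have second moment above $\tau$, and on gradients elsewhere.

**Theorem 1.** *$H$ is a method with $3n$ samples. For all $f\in\mathcal F_L$ and all $x$, its root mean square error is at most $CLn^{-1/4}$. Moreover,*

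$$\mathrm{Rob}(H)\le C\,\frac L\sigma\left(1+\frac{\sqrt{d\ln n}}{n^{3/4}}\right).$$

*Proof sketch.* Take $L=\sigma=1$. Each weight changes at speed about $\sqrt d$. After multiplication by $I-P$, the gradients have second moment at most $\tau$ in every direction, so the changing weights move the output at speed $\sqrt{d\tau/n}$. The matrix $P$ has trace $O(1/\tau)$, so it passes only $O(1/\sqrt{n\tau})$ of the error of $R$. But $P$ also changes with $x$, which moves the output at speed $\sqrt{d/n}\cdot1/\sqrt{n\tau}$. The choice $\tau=n^{-1/2}$ balances the two speeds. The full proof is in Appendix A. ∎

If $f$ is linear, then $H(x)$ is a multiple of its weight vector. So $H$ keeps the proportionality property of Agarwal et al. (2021), although it is not linear in $f$.

## 4 Lower Bounds

Our main result is that no method can avoid the balance in Theorem 1.

**Theorem 2.** *Every accurate method with $n$ samples satisfies*

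$$\mathrm{Rob}(\Phi)\ge c\,\frac L\sigma\left(1+\frac{\sqrt d}{(n\ln n)^{3/4}}\right).$$

*Proof sketch.* Take $L$ and $\sigma$ to be constants, ignore logarithms, and put $\eta=\mathrm{Rob}(\Phi)\sqrt{n/d}$. The hard model has three parts:

1. A linear function whose slope lies in a random $k$-dimensional subspace $V$.
2. Coarse noise that masks the sampled values.
3. Fine oscillations that add noise in $V$ to the sampled gradients.

An uncertainty inequality shows that a robust method has little variance over the oscillations. This has two consequences. First, the method cannot recover the slope from the gradients unless $\eta\gtrsim1/\sqrt k$. Second, switching the oscillations off changes the output by only $O(\eta)$.

With the oscillations off, the method sees nothing of $V$ beyond the slope itself. Recovering the slope from the values would put an error of size $\sqrt{k/n}$ into the output, and this error depends on $V$. That is impossible unless $\eta\gtrsim\sqrt{k/n}$. Taking $k\approx\sqrt n$ gives $\eta\gtrsim n^{-1/4}$. Appendix B makes the division between the two sources of information exact, using the divergence theorem. ∎

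The same construction with $k=1$ handles gradient based methods.

**Theorem 3.** *Every accurate gradient based method with $n$ samples has $\mathrm{Rob}(\Phi)\ge c(L/\sigma)(1+\sqrt{d/n})$. Every accurate perturbation based method has $n\ge7d/8$.*

Proposition 1 and Theorems 1–3 give the table in Section 1 for the requirement $\mathrm{Rob}(\Phi)\le\kappa L/\sigma$, where $\kappa$ is any sufficiently large constant.

**Remark.** For $n\le d$, the proofs use only that the sample is independent of $f$, is well separated, and lies near $x$. The precise conditions are (S1) and (S2) in Appendix B. The lower bounds therefore hold for any design with these properties, Gaussian or not.

## 5 Related Work

**Analyzing post hoc explanations.** The closest work is Agarwal et al. (2021). Han et al. (2022) and Tan et al. (2023) place SmoothGrad and LIME in broader common frameworks, and the latter also study convergence at a fixed input. These results do not control the derivative of a finite sample explanation with respect to the input. Definition 2 is an infinitesimal, mean square version of the local Lipschitz estimate of Alvarez-Melis & Jaakkola (2018).

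**Complexity of smoothing.** Duchi et al. (2012) give sharp estimates for randomized smoothing. Kornowski & Shamir (2021) prove that efficient smoothers querying within radius $r$ have gradient Lipschitz constant $\tilde\Omega(\sqrt d/r)$, under an invariance assumption. Their bound concerns the function estimated in expectation, and it does not grow with $d$ when $r\asymp\sigma\sqrt d$. Jordan et al. (2023) and Kornowski (2026) prove lower bounds for deterministic smoothing. Our bounds concern the realized output of a randomized method. We know of no earlier separation, for this problem, between the combination of values and gradients and each of them alone.

**Techniques.** The sampler $z(x)$ is the Poisson representation of Maddison et al. (2014) and Li & El Gamal (2018). Weights that vanish on the boundary of a random partition appear in Lee & Naor (2005). Maheswaranathan et al. (2019) use a subspace of gradients to reduce the variance of value based estimates, and $M$ is an empirical active subspace matrix (Constantine, 2015). Lemma 2 adapts the usual proof of Heisenberg's inequality; for related bounds on compactly supported covariances, see Ehm et al. (2004). Inequality (5) is the Cramér–Rao type estimate used for decision trees by O'Donnell & Servedio (2007). The integration over the slope follows the idea of the van Trees inequality (Gill & Levit, 1995).

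## 6 Future Work

A factor $(\ln n)^{5/4}$ separates Theorems 1 and 2. Theorem 2 does not cover adaptively chosen or tightly clustered queries, and we do not know whether these can lower the exponent. We count only model evaluations, so an efficient implementation of the Poisson coupling across inputs remains to be found. Finally, our hard models have bounded gradients, as in Agarwal et al. (2021), but very large curvature. It would be useful to know the trade-off under a bound on the Hessian.

## A Proofs of Section 3

By rescaling, take $L=\sigma=1$. Fix $f$ and $x$, and write $G=G_f(x)$. We use three standard facts (see Vershynin, 2018).

**(F1)** If $X_1,\dots,X_n$ are independent centered vectors of norm at most $b$ in a Euclidean space, then $\|\sum_iX_i\|$ has $L^6$ norm at most $Cb\sqrt n$. This follows from the second moment and the bounded differences inequality.

**(F2)** If $A$ is a fixed matrix and $Z$ is a $d\times n$ standard Gaussian matrix, then $\|AZ\|$ has $L^6$ norm at most $C(\|A\|_F+\sqrt n\|A\|)$. This is Chevet's inequality together with Gaussian concentration.

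**(F3)** A centered Lipschitz function of a Gaussian vector is subgaussian, and a product of two subgaussian variables is subexponential. Each summand of $\langle h,R\rangle$ is such a product, and $\mathbb ER=G$ by (1). For every fixed $h$ with $\|h\|\le1$, Bernstein's inequality therefore gives

$$\Pr\big(\sqrt n\,|\langle h,R-G\rangle|>t\big)\le2\exp\big(-c\min(t^2,t\sqrt n)\big).$$

### A.1 The Two Estimators

**Lemma 1.** *Let $z'(x)$ be the point attaining $T_{(2)}(x)$. For fixed $x$, the variables $z(x),z'(x),w(x)$ are independent. The first two have law $\mathcal N(x,I)$ and the third is uniform on $[0,1]$. Almost surely, $z$ is constant near $x$ and $\nabla w=(1-w)(z-z')$ at $x$.*

*Moreover, almost surely, $x\mapsto w(x)A(z(x))$ is locally Lipschitz on $\mathbb R^d$ for every vector or matrix valued function $A$.*

*Proof.* The map $(y,t)\mapsto(y,t/\varphi(y-x))$ sends Lebesgue measure to the product of $\mathcal N(x,I)$ and Lebesgue measure. So the $T_j(x)$ form a unit rate Poisson process on $(0,\infty)$ with independent $\mathcal N(x,I)$ marks. The ratio of its first two arrival times is uniform. This proves the distributional claims.

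For a compact set $\mathcal K$, we have $\int\sup_{x\in\mathcal K}\varphi(y-x)\,dy<\infty$. Hence, for each $b$, only finitely many $j$ have $\min_{\mathcal K}T_j\le b$. Since $T_{(2)}$ is bounded on $\mathcal K$, only finitely many indices attain $T_{(1)}$ or $T_{(2)}$ there. The last claim follows from

$$w(x)A(z(x))=\sum_j\Big(1-\frac{T_j(x)}{\min_{l\ne j}T_l(x)}\Big)_+A(y_j).$$

At a fixed $x$ there are almost surely no ties, so $z$ and $z'$ are locally constant. The formula for $\nabla w$ follows from $\nabla\ln T_j(x)=x-y_j$. ∎

*Proof of Proposition 1.* Lemma 1 shows that $S$ satisfies Definition 1, and this is immediate for $R$. Lemma 1 also gives $\mathbb ES=G$ and $\mathbb E\|S-G\|^2\le4/n$.

Let $\Gamma$ and $W$ be the $d\times n$ matrices with columns $g_i$ and $\nabla w_i$. The matrix $W$ is $\sqrt2$ times a standard Gaussian matrix, multiplied on the right by a diagonal contraction. By (F2),

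$$(\mathbb E\|W\|^6)^{1/6}\le C\sqrt{d+n}.\tag{2}$$

Since $DS=(2/n)\Gamma W^\top$ and $\|\Gamma\|\le\sqrt n$, the robustness bound for $S$ follows.

Next, $DR=n^{-1}\sum_i(\xi_i-\xi_i')b_i^\top$, where $b_i=\frac12\big(\nabla f(x+\xi_i)-\nabla f(x+\xi_i')\big)$. The matrix with columns $b_i$ has norm at most $\sqrt n$. So for every fixed matrix $A$ with $\|A\|\le1$, (F2) and (F3) give

$$\mathbb E\|A\,DR\|^2\le C\Big(1+\frac{\|A\|_F^2}n\Big),\qquad\mathbb E\|A(R-G)\|^2\le C\,\frac{\|A\|_F^2}n.\tag{3}$$

Taking $A=I$ completes the proof. ∎

### A.2 The Combined Estimator

*Proof of Theorem 1.* The $3n$ sample points are independent draws from $\mathcal N(x,I)$. By Lemma 1, $S$ and $M$ are locally Lipschitz, and hence so is $H$.

Put $Q=I-P=\tau(M+\tau I)^{-1}$. Both $P$ and $Q$ are symmetric contractions, independent of the samples in $R$. Also

$$\|P\|_F^2\le\operatorname{tr}P\le\operatorname{tr}M/\tau\le2\sqrt n.$$

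Since $H-G=P(R-G)+Q(S-G)$, applying (3) conditionally on $P$ gives $\mathbb E\|H-G\|^2\le C/\sqrt n$.

For robustness, write $H=R+Q(S-R)$. The derivative of $Q$ in a direction $u$ is

$$-\frac1\tau\,Q\Big(\frac2n\sum_i\langle\nabla w_i,u\rangle g_ig_i^\top\Big)Q.$$

Therefore

$$DH=P\,DR+\frac2n\,Q\Gamma\operatorname{diag}(1-\alpha_i)\,W^\top,\qquad\alpha_i=\frac{\langle Qg_i,S-R\rangle}\tau.$$

By (3), $\mathbb E\|P\,DR\|^2\le C$. In the second summand, $W$ is controlled by (2). We bound the other two factors separately.

**The factor $Q\Gamma$.** We have $\Gamma\Gamma^\top=n(M+\Delta)$, where $\Delta=n^{-1}\sum_i(1-2w_i)g_ig_i^\top$. The summands of $\Delta$ are independent and centered, because $w_i$ is uniform and independent of $g_i$. Each eigenvalue of $QMQ$ has the form $\tau^2\lambda/(\lambda+\tau)^2\le\tau$. Hence

$$\|Q\Gamma\|^2\le n(\tau+\|\Delta\|_F).$$

By (F1), $\|Q\Gamma\|$ has $L^6$ norm at most $Cn^{1/4}$.

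**The diagonal factor.** We have

$$|\alpha_i|\le\sqrt n\,\|S-G\|+\sqrt n\,|\langle Qg_i,R-G\rangle|.$$

The first term has $L^6$ norm at most $C$ by (F1). Given the Poisson processes, the $Qg_i$ are $n$ fixed vectors of norm at most one. By (F3) and a union bound, $\max_i|1-\alpha_i|$ has $L^6$ norm at most $C\sqrt{\ln n}$.

**Conclusion.** Hölder's inequality gives

$$(\mathbb E\|DH\|^2)^{1/2}\le C+\frac Cn\,n^{1/4}\sqrt{\ln n}\,\sqrt{d+n}\le C\Big(1+\frac{\sqrt{d\ln n}}{n^{3/4}}\Big).\qquad∎$$

## B Proofs of Section 4

### B.1 Reductions

Rescale so that $\sigma=1$ and $L=4$. Let $\Phi$ be accurate, so that its expected error is at most $1/2$, and suppose $K=\mathrm{Rob}(\Phi)<\infty$. Projecting the output onto the ball of radius $4$ increases neither the error nor $K$. We therefore assume $\|\Phi\|\le4$ on all data.

We first show that $K\ge1$. Take $f(z)=4\sqrt{z_1^2+\delta^2}$ with $\delta$ small. The first coordinates of $G_f(2e_1)$ and $G_f(-2e_1)$ differ by more than $7$. The map $x\mapsto\mathbb E\Phi(f,x)$ is continuous with weak Jacobian bounded by $K$, so it is $K$-Lipschitz. It is also within $1/2$ of $G_f$. Thus $4K\ge6$.

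This proves both robustness lower bounds when $n>d$ or $d$ is bounded. From now on, $n\le d$ and $d$ exceeds a large absolute constant. For every $x$, the sample $z_i=z_i(x)$ then has two properties.

**(S1)** With probability at least $0.99$, $\|z_i-z_j\|\ge\sqrt d/2$ for all $i\ne j$.

**(S2)** $\mathbb E\big(\max_i\|z_i-x\|-2\sqrt d\big)_+^2\le2$.

Indeed, each pair violates (S1) with probability at most $e^{-cd}$. Gaussian concentration bounds the expectation in (S2) by $2ne^{-d/2}$.

We draw the input $x$, independently of everything else, from the density

$$\mu(x)\propto\exp(-\sqrt d\,\|x\|/4).$$

Then $\mathbb E\|x\|^2=16(d+1)$, so $\mathbb E\|z_i\|^2\le Cd$. By Fubini's theorem, $\mathbb E\|D\Phi(f,x)\|^2\le K^2$ for any random $f\in\mathcal F_4$ independent of $(\omega,x)$.

### B.2 Robustness Limits Variance

Partition $\mathbb R^d$ into a grid of cubes of side $s\le1/\sqrt d$, with a uniformly random offset. Attach independent variables $U_1,U_2,\dots$ to the cubes. Let $\Xi$ be a random element that is independent of the $U_j$ and includes the seed and the offset.

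**Lemma 2.** *Let $X(x)=X(x;\Xi,U)$ be real valued and locally Lipschitz in $x$, with $|X|\le8$ and $\mathbb E\|\nabla X(x)\|^2\le4K^2$. Suppose that, given $(x,\Xi)$, $X(x)$ depends only on the $U_j$ whose cubes contain a sample point. Then*

$$\mathbb E\operatorname{Var}(X\mid x,\Xi)\le CK^2/d.$$

*Proof.* Let $\psi$ be bounded with weak gradient in $L^2(\mu)$, and let $y\in\mathbb R^d$. The vector field $\psi^2\mu\,(x-y)$ belongs to $W^{1,1}(\mathbb R^d)$, so its divergence integrates to zero. This gives

$$d\int\psi^2\,d\mu\le\int\|x-y\|\Big(2|\psi|\,\|\nabla\psi\|+\frac{\sqrt d}4\psi^2\Big)d\mu.\tag{4}$$

Consider the martingale differences, for fixed $x$,

$$\psi_j(x)=\mathbb E[X(x)\mid\Xi,U_1,\dots,U_j]-\mathbb E[X(x)\mid\Xi,U_1,\dots,U_{j-1}].$$

Their weak gradients are the martingale differences of $\nabla X$. Put $v^2=\operatorname{Var}(X\mid x,\Xi)$ and $\kappa^2=\mathbb E[\|\nabla X\|^2\mid x,\Xi]$. By orthogonality,

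$$\sum_j\mathbb E[\psi_j^2\mid x,\Xi]=v^2,\qquad\sum_j\mathbb E[\|\nabla\psi_j\|^2\mid x,\Xi]\le\kappa^2.$$

We have $\psi_j(x)=0$ unless cube $j$ contains a sample point. If it does, its center is within $2\sqrt d+T$ of $x$, where $T=1+(\max_i\|z_i-x\|-2\sqrt d)_+$. By (S2), $\mathbb ET^2\le6$.

Apply (4) to each $\psi_j$, with $y$ the center of cube $j$. Sum over $j$, take expectations, and use Cauchy–Schwarz:

$$d\,\mathbb Ev^2\le\mathbb E\Big[(2\sqrt d+T)\Big(2v\kappa+\frac{\sqrt d}4v^2\Big)\Big].$$

Let $b^2=d\,\mathbb Ev^2$. Using $v\le8$ in the terms containing $T$, we obtain

$$b^2\le8bK+b^2/2+CK+Cb.$$

Since $K\ge1$, this implies $b\le CK$. ∎

### B.3 The Hard Models

Let $q(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and $q=0$ elsewhere. This is a symmetric $C^1$ probability density. Its score $\rho=-q'/q$ has mean zero and variance $\pi^2$ under $q$.

**Noise in the values.** We first build a Lipschitz function that adds independent noise to each sampled value, in a way that the sampled gradients do not reveal.

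Let $m=\lceil C_0\ln n\rceil$ for a large absolute constant $C_0$, and let $a=1/(16m^{3/2})$. Since $d$ is large and $n\le d$, we have $m^2\le d$. Let $\pi_1,\dots,\pi_m:\mathbb R^d\to\mathbb R^m$ be the projections onto $m$ disjoint blocks of coordinates.

For each unit cube $A$ of the integer grid in $\mathbb R^m$, its *core* is the set of points of $A$ at distance more than $1/(4m)$ from its boundary. Choose a smooth $\chi_A:\mathbb R^m\to[0,1]$ that is supported in the interior of $A$, equals one on the core, and satisfies $\|\nabla\chi_A\|\le8m$.

Draw a uniformly random orthogonal matrix $O$, a uniform $o\in[0,1]^d$, and coefficients $u_{t,A}\sim q$, all independently. Define

$$N(z)=a\sum_{t=1}^m\sum_Au_{t,A}\,\chi_A\big(\pi_t(2Oz+o)\big).$$

The gradients of the $m$ blocks are orthogonal, so $\|\nabla N\|\le16am^{3/2}=1$.

**Lemma 3.** *There is an event $\mathcal E$, determined by $(x,\omega,O,o)$ and of probability at least $15/16$, on which the following hold.*

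1. *The sample points are at mutual distance at least $\sqrt d/2$.*
2. *One can select distinct coefficients $u_1,\dots,u_n$, using only $(x,\omega,O,o)$, so that for every $i$ neither $N(z_i)-au_i$ nor $\nabla N(z_i)$ depends on $u_1,\dots,u_n$.*

*Proof.* Let $\mathcal E$ be the event that item 1 holds, that every sample point lands in a core in at least one block, and that no two sample points share a cube in any block. On $\mathcal E$, let $u_i$ be the coefficient of the first core in which $z_i$ lands. This gives item 2.

Because $o$ is uniform, a point misses the cores of a block with probability at most $1/2$, independently across blocks.

Now consider a pair satisfying item 1. The vector $2O(z_i-z_j)$ is uniform on a sphere of radius at least $\sqrt d$. The joint density of any $m$ of its coordinates is therefore at most

$$\frac{\Gamma(d/2)}{\Gamma((d-m)/2)\,(\pi d)^{m/2}}\le(2\pi)^{-m/2}.$$

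Sharing a cube requires these coordinates to lie in $[-1,1]^m$, which has probability at most $0.8^m$. Altogether,

$$\Pr(\mathcal E^c)\le0.01+n2^{-m}+n^2m\,0.8^m\le1/16$$

when $C_0$ is large. ∎

**Noise in the gradients.** Fix orthonormal vectors $v_1,\dots,v_k$ and a vector $\theta$ with $\|\theta\|\le1$. Put

$$F(z)=\langle\theta,z\rangle+N(z),\qquad\Phi_0=\Phi(F,x),\qquad\eta=K\sqrt{n/d}.$$

Draw $\gamma_{i\ell}\sim q$, for $i\le n$ and $\ell\le k$, independently of each other and of everything else. Let $\Phi^*$ be the output of the method at $(\omega,x)$ when it is given the values $F(z_i)$ and the corrupted gradients

$$\nabla F(z_i)+k^{-1/2}\sum_\ell\gamma_{i\ell}v_\ell.$$

The next lemma transfers the guarantees of the method to this artificial experiment.

**Lemma 4.** *For all such $v_1,\dots,v_k$ and $\theta$:*

*(a) If $\|\theta\|=1$, then $\mathbb E[1_{\mathcal E}\langle\Phi^*,\theta\rangle]\ge1/4$.*

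*(b) For every $\ell$, $\big|\mathbb E\big[1_{\mathcal E}\langle\Phi^*,v_\ell\rangle\sum_i\rho(\gamma_{i\ell})\big]\big|\le C\eta$.*

*(c) $\mathbb E[1_{\mathcal E}\|\Phi^*-\Phi_0\|^2]\le C\eta^2$.*

*Proof.* We realize the corrupted gradients by actual models, and then pass to a limit.

**The models.** Let $B'(t)$ be the quantile function of $q$ evaluated at $2\operatorname{dist}(t,\mathbb Z)$. This function is continuous and 1-periodic, and at a uniform point it has law $q$. Its mean is zero, so it has a bounded periodic primitive $B$.

Use the grid of Section B.2, with $s$ small. For cube $j$, choose a smooth cutoff $\phi_j$ with values in $[0,1]$ and support in the interior of the cube. We require $\phi_j=1$ at points of the cube at distance more than $s^2$ from its boundary, and $\|\nabla\phi_j\|\le2/s^2$.

Let $U_j$ consist of a Bernoulli($p$) bit $\beta_j$ and uniform phases $U_{j1},\dots,U_{jk}\in[0,1]$, all independent. Define

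$$f_p(z)=F(z)+\frac{s^3}{\sqrt k}\sum_j\beta_j\phi_j(z)\sum_{\ell=1}^kB\Big(\frac{\langle v_\ell,z\rangle}{s^3}+U_{j\ell}\Big).$$

Then

$$|f_p-F|\le s^3\sqrt k\,\|B\|_\infty,\qquad\|\nabla f_p\|\le3+2s\sqrt k\,\|B\|_\infty.$$

So $f_p\in\mathcal F_4$ for small $s$. Let $\Xi$ consist of the seed, the grid offset, and all the randomness defining $N$.

**The limit $s\to0$.** Take $p=1$. On $\mathcal E$, the points $z_i$ lie in distinct cubes $j(i)$. On that event we may therefore realize the corruptions as

$$\gamma_{i\ell}=B'\big(\langle v_\ell,z_i\rangle/s^3+U_{j(i)\ell}\big).$$

Given $(x,\Xi)$, these are independent with law $q$.

Except with probability at most $2nds$, every $z_i$ is more than $s^2$ from the boundary of its cube. In that case the sampled gradients of $f_1$ are exactly the corrupted gradients. The sampled values differ from the $F(z_i)$ by a vector $e$. This vector tends to zero uniformly as $s\to0$, and does not depend on $u=(u_1,\dots,u_n)$.

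Condition on everything except $u$. By Lemma 3, in the case just described, $\Phi^*=\Lambda(u)$ and $\Phi(f_1,x)=\Lambda(u+e/a)$ for a bounded measurable function $\Lambda$. Translation is continuous in $L^2_{\rm loc}$, so

$$\sup_{\|e'\|\le\varepsilon}\int\|\Lambda(u+e')-\Lambda(u)\|^2\prod_iq(u_i)\,du\longrightarrow0\quad\text{as }\varepsilon\to0.$$

The function $\Lambda$ is determined by $x,\omega,O,o$, the unselected coefficients, and $\gamma$. The joint law of these variables does not depend on $s$. Dominated convergence now gives

$$\mathbb E\big[1_{\mathcal E}\|\Phi(f_1,x)-\Phi^*\|^2\big]\longrightarrow0.$$

It suffices to prove (a)–(c) with $\Phi(f_1,x)$ in place of $\Phi^*$, up to errors that vanish with $s$.

**Part (a).** The coefficients of $N$ are centered, so $\mathbb EG_F(x)=\theta$. By (1), $\|G_{f_1}-G_F\|\le\sup|f_1-F|\to0$. Accuracy gives $\mathbb E\langle\Phi(f_1,x),\theta\rangle\ge1/2-o(1)$. Removing $\mathcal E^c$ costs at most $4/16$.

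**Part (b).** Apply Lemma 2 to $X=\langle\Phi(f_1,x),v_\ell\rangle$. The event $\mathcal E$ is determined by $(x,\Xi)$. On this event, $\sum_i\rho(\gamma_{i\ell})$ has conditional mean zero and conditional variance $\pi^2n$. We may therefore subtract the conditional mean of $X$. Cauchy–Schwarz then gives the bound $\pi\sqrt n\cdot CK/\sqrt d$.

**Part (c).** For each $p$, Lemma 2 applies to $X=\|\Phi(f_p,x)-\Phi(F,x)\|$, since almost everywhere

$$\|\nabla X\|\le\|D\Phi(f_p,x)\|+\|D\Phi(F,x)\|.$$

Let $\bar X(p)$ and $v(p)^2$ be the mean and variance of $X$ given $(x,\Xi)$. Then $\bar X(0)=0$, and $\mathbb Ev(p)^2\le CK^2/d$ for every $p$.

Given $(x,\Xi)$, at most $n$ bits $\beta_j$ affect $X$. Differentiating their law gives

$$|\bar X'(p)|=\Big|\operatorname{Cov}\Big(X,\sum_j\frac{\beta_j-p}{p(1-p)}\,\Big|\,x,\Xi\Big)\Big|\le v(p)\sqrt{\frac n{p(1-p)}},\tag{5}$$

where the sum runs over those bits. Since $\int_0^1(p(1-p))^{-1/2}dp=\pi$, Minkowski's inequality yields $\mathbb E\bar X(1)^2\le C\eta^2$. At $p=1$ we conclude that

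$$\mathbb EX^2=\mathbb E\bar X(1)^2+\mathbb Ev(1)^2\le C\eta^2.\qquad∎$$

### B.4 Separating Values from Gradients

Let $V=\operatorname{span}(v_1,\dots,v_k)$, with orthogonal projection $\Pi_V$. Define

$$Y=\frac{1_{\mathcal E}}a\sum_i\rho(u_i)z_i,\qquad J=\frac{\sqrt n}a.$$

The vector $Y$ does not depend on $\theta$ or the $v_\ell$. Given $(x,\omega,O,o)$, the scores $\rho(u_i)$ are independent and centered on $\mathcal E$. Hence

$$\mathbb E\|Y\|^2\le CJ^2d.\tag{6}$$

**Lemma 5.** *Let $(v_1,\dots,v_k)$ be a uniformly random orthonormal frame, and let $\theta$ be uniform in the unit ball of $V$. Draw this pair independently of all other variables. Then*

$$\frac14\le\frac1k\,\mathbb E\langle\Phi^*,\Pi_VY\rangle+C\eta\sqrt k.$$

*Proof.* Fix the frame, and let $h(\theta)=\mathbb E[1_{\mathcal E}\Phi^*]$ for $\theta\in V$. On $\mathcal E$, consider replacing $\theta$ by $\theta+\varepsilon v_\ell$. By Lemma 3, this changes the data exactly as the shifts

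$$u_i\mapsto u_i+\varepsilon\langle v_\ell,z_i\rangle/a,\qquad\gamma_{i\ell}\mapsto\gamma_{i\ell}+\varepsilon\sqrt k\qquad(i\le n)$$

would. Move these shifts onto the densities and differentiate. This is valid because $q$ is $C^1$ with compact support, $\Phi^*$ is bounded, and $\mathbb E\|z_i\|<\infty$. It shows that $h$ is $C^1$, with

$$\partial_{v_\ell}h=\mathbb E\Big[1_{\mathcal E}\Phi^*\Big(\langle v_\ell,Y\rangle+\sqrt k\sum_i\rho(\gamma_{i\ell})\Big)\Big].$$

By the divergence theorem, the average of $\langle h(\theta),\theta\rangle$ over the unit sphere of $V$ equals the average of $k^{-1}\sum_\ell\langle v_\ell,\partial_{v_\ell}h\rangle$ over its unit ball. The first average is at least $1/4$ by Lemma 4(a). In the second, Lemma 4(b) bounds the total contribution of the $\gamma$ terms by $C\eta\sqrt k$. Averaging over the frame completes the proof. ∎

### B.5 Completing the Proofs

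*Proof of Theorem 2.* In Lemma 5, write $\Phi^*=(\Phi^*-\Phi_0)+\Phi_0$. We bound the two resulting terms.

**The term $\Phi^*-\Phi_0$.** Since $V$ is independent of $Y$, (6) gives $\mathbb E\|\Pi_VY\|^2\le CJ^2k$. As $Y$ vanishes off $\mathcal E$, Lemma 4(c) and Cauchy–Schwarz give

$$\mathbb E\langle\Phi^*-\Phi_0,\Pi_VY\rangle\le C\eta J\sqrt k.$$

**The term $\Phi_0$.** Given $\theta$, the subspace $V$ is independent of $(\Phi_0,Y)$. It is uniform among the $k$-dimensional subspaces containing $\hat\theta=\theta/\|\theta\|$. Thus

$$\mathbb E[\Pi_V\mid\theta]=\hat\theta\hat\theta^\top+\frac{k-1}{d-1}\big(I-\hat\theta\hat\theta^\top\big).$$

The direction $\hat\theta$ is uniform on the sphere of $\mathbb R^d$ and independent of $Y$. By (6),

$$\mathbb E\langle\Phi_0,\Pi_VY\rangle\le4\,\mathbb E|\langle\hat\theta,Y\rangle|+\frac{4k}d\,\mathbb E\|Y\|\le CJ+\frac{CJk}{\sqrt d}.$$

**Choice of $k$.** We have shown that, for an absolute constant $C_1\ge1$ and every $k\le d$,

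$$\frac14\le C_1\Big(\frac Jk+\frac J{\sqrt d}+\frac{\eta J}{\sqrt k}+\eta\sqrt k\Big).\tag{7}$$

Recall that $J\asymp\sqrt n\,(\ln n)^{3/2}$.

Suppose first that $J>\sqrt d/(16C_1)$. Then $d\le Cn(\ln n)^3\le C(n\ln n)^{3/2}$, and the theorem follows from $K\ge1$.

Otherwise take $k=\lceil16C_1J\rceil$, which is at most $d$. The first two terms of (7) contribute at most $1/8$ in total, and the last two contribute at most $C\eta\sqrt J$. Hence $\eta\ge c/\sqrt J$, and

$$K\ge c\sqrt{\frac d{nJ}}\ge\frac{c\sqrt d}{(n\ln n)^{3/4}}.$$

Together with $K\ge1$, this proves the theorem. ∎

*Proof of Theorem 3.* Suppose the method is gradient based. By Lemma 3, $\Phi^*$ does not depend on $u_1,\dots,u_n$ on $\mathcal E$. So $\mathbb E\langle\Phi^*,\Pi_VY\rangle=0$. Lemma 5 with $k=1$ gives $\eta\ge c$, that is, $K\ge c\sqrt{d/n}$. Together with $K\ge1$, this proves the first claim.

For the second claim we drop the reductions of Section B.1. Suppose the method is perturbation based. Take $f(z)=\langle\theta,z\rangle$, with $\theta$ uniform on the sphere of radius $L$, so that $G_f=\theta$. Fix $x$, and let $\theta^\perp$ be the component of $\theta$ orthogonal to $z_1,\dots,z_n$. Reversing the sign of $\theta^\perp$ preserves both the law of $\theta$ and the observed values. By the triangle inequality,

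$$\mathbb E\|\Phi-\theta\|\ge\mathbb E\|\theta^\perp\|\ge\frac{\mathbb E\|\theta^\perp\|^2}L\ge L\Big(1-\frac nd\Big).$$

Accuracy therefore requires $n\ge7d/8$. ∎
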